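\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\al}{\alpha}
\newcommand{\normal}{\mathbf{N}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\allowdisplaybreaks

\begin{document}

\title{Signed-kernel Passive Stochastic Gradient Algorithms\\
and the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many observations passive stochastic optimization needs in dimension $N$. A passive algorithm sees noisy gradients at random points that it cannot choose, and the classical sample complexity is exponential in $N$. We consider costs that are averages of losses, each depending on at most $d$ linear features of the parameter. The features are unknown and vary from loss to loss, as in generalized linear models. For fixed $d$ and Lipschitz gradients, we construct a signed kernel that finds a $\delta$-stationary point in the unit ball from $N^{O(1/\delta^2)}$ observations, under an unknown product sampling density. We prove that the order of this exponent is optimal, and we determine the logarithm of the sample complexity up to a constant factor, uniformly in dimension, accuracy and radius. Nonnegative kernels, including the multi-kernel algorithm, need $e^{\Omega(N)}$ observations even for $d=1$. When $d$ grows, the curse of dimensionality returns at $d=\sqrt N$, up to a logarithmic factor.
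\end{abstract}

{\em Keywords}. passive stochastic approximation, sample complexity, curse of dimensionality, ridge functions, analytic continuation, transfer learning

\section{Introduction}\label{sec:intro}

Consider an agent that draws points $\theta_1,\theta_2,\ldots\in\R^N$ from a density $\pi$ and reports noisy gradients $Y_j=\nabla C(\theta_j)+\xi_j$ of a cost $C$. An observer with no influence on these points wants a stationary point of $C$. Can the observer succeed with a number of observations that is polynomial in $N$?

The classical passive algorithm \cite{Rev77,HN87,NPT89,YY96} is
\begin{equation}\label{eq:classical}
\al_{k+1}=\al_k-\varepsilon\,\mu^{-N}K\bigl((\theta_k-\al_k)/\mu\bigr)\,Y_k ,
\end{equation}
where $\varepsilon$ is the step size, $K\ge0$ is a kernel and $\mu$ is its width. In high dimension almost no sample falls near $\al_k$. For this reason Krishnamurthy and Yin \cite{KY20} introduced a multi-kernel algorithm, which normalizes the kernel weights over a batch. They studied its weak limit for fixed $N$ as the batch size grows, and left transfer learning for more general systems as a further direction. For fixed $N$, the minimax theory \cite{NPT89,Tsy90} says that accuracy $\delta$ costs about $\delta^{-2-N/\beta}$ observations when the gradient has $\beta$ bounded derivatives.

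The minimax theory treats $C$ as an arbitrary smooth function. The costs of adaptive filtering and statistical learning have more structure:
\begin{equation}\label{eq:cost}
C(\theta)=\E\,\ell_Z(U_Z'\theta),\qquad U_Z\in\R^{N\times d}.
\end{equation}
Here $Z$ is a random index, and each loss $\ell_Z$ depends on $d$ linear features of $\theta$. We call $d$ the {\em rank}. The observer knows neither the losses nor the features. Since $U_Z$ changes with $Z$, the cost typically varies in all $N$ directions, and there is no low dimensional subspace to be found.

\subsection*{Main Idea: Signed-kernel Passive Algorithm}

We regard the variance of a Gaussian kernel as a complex variable $w$. We expand the importance ratio in a power series at the point where this ratio is nearly constant, and sum the first $m$ terms of the series at the point where the kernel is a Dirac delta.

Fix $\mu>0$, $\Lambda\ge2$ and an integer $p\ge3$. For $\Real w>0$ and $|\zeta|\le1$, define with principal branches
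\begin{equation}\label{eq:w}
\gamma_w(z)=\frac{e^{-z^2/(2\mu^2w)}}{\sqrt{2\pi\mu^2w}},\qquad
w(\zeta)=\frac1\Lambda\log\bigl(1+(e^\Lambda-1)(1-\zeta)\bigr).
\end{equation}
Thus $w(0)=1$ and $w(1)=0$. Let $\pi$ have independent coordinates with zero mean densities $\pi_i$. For a target point $\al$, put $\vartheta_i=|\al(i)|/(1+|\al(i)|)$ and
\begin{equation}\label{eq:nu}
\begin{split}
q_i(z)&=(1-\vartheta_i)\,\pi_i(z)+\vartheta_i\,\gamma_1\bigl(z-\al(i)-\sgn\al(i)\bigr),\\
\nu_{i,w}(z)&=(1-w^p)\,\gamma_w\bigl(z-\al(i)\bigr)+w^p\,q_i(z).
\end{split}
\end{equation}
The density $q_i$ is a modification of $\pi_i$ that has mean $\al(i)$. The {\em signed kernel} of degree $m$ with weights $\chi_j\in[0,1]$ is the real valued function
\begin{equation}\label{eq:kernel}
K(\theta,\al)=\sum_{j=0}^m\chi_jK_j(\theta,\al),\quad\text{where}\quad
\sum_{j\ge0}K_j(\theta,\al)\,\zeta^j=\prod_{i=1}^N\frac{\nu_{i,w(\zeta)}(\theta(i))}{\pi_i(\theta(i))}.
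\end{equation}
Let $\widehat K$ be the same kernel with each $\pi_i$ replaced by an estimate $\hat\pi_i$. Let $h$ be a convex penalty or constraint chosen by the observer. With batches of size $L$, the algorithm is
\begin{equation}\label{eq:alg}
\boxed{\;
\hat g_k=\frac1L\sum_{l=1}^L\widehat K(\theta_{k,l},\al_k)\,Y_{k,l},\qquad
\al_{k+1}=\argmin_\al\Bigl\{h(\al)+\tfrac12|\al-\al_k+\hat g_k|^2\Bigr\}\;}
\end{equation}
Given the values $\hat\pi_i(\theta(i))$, one evaluation of the kernel multiplies $N$ truncated power series, and takes $O(Nm^2)$ arithmetic operations.

Let $n^*$ be the least number of observations with which any algorithm can find a $\delta$-stationary point in a region of radius $R$ about the mean of $\pi$; see Sec.~\ref{sec:upper} for the precise setting. Define
\[
\Psi(N,m)=m\log(1+N/m)+N\log(1+m/N).
\]
{\em Our main result (Corollary~\ref{cor:main}) is that, for fixed rank $d$ and smoothness $\beta$,
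\begin{equation}\label{eq:main}
\log n^*\;\asymp\;R^2+\Psi\bigl(N,\delta^{-2/\beta}\bigr)
\end{equation}
uniformly in $N$, $R$ and small $\delta$, and that algorithm \eqref{eq:alg} attains this order.}

\subsection*{Discussion}
\noindent(i) For bounded $R$, fixed $\delta$ and large $N$, formula \eqref{eq:main} gives $n^*=N^{\Theta(\delta^{-2/\beta})}$. So passive optimization is polynomial in the dimension at every accuracy, and the degree of the polynomial must grow as $\delta\to0$. For fixed $N$ and $\delta\to0$, it gives the classical behavior $n^*=\delta^{-\Theta(N)}$.\\
(ii) Negative weights are necessary. A recursion that moves against a nonnegative combination of the observed gradients needs $e^{\Omega(N)}$ observations, even for $d=1$ and without noise (Proposition~\ref{prop:positive}). This covers \eqref{eq:classical} and the multi-kernel algorithm with any tuning.\\
(iii) A condition on the rank is also necessary. For $\beta=1$, bounded $R$ and fixed small $\delta$, the complexity is $e^{o(N)}$ if $d=o(\sqrt{N/\log N})$, and $e^{\Omega(N)}$ if $d\ge\sqrt N$. The case $d=N$ is the class of all costs with Lipschitz gradient.\\
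(iv) The term $R^2$ cannot be avoided in the worst case. Under Gaussian sampling it disappears when the features of the target points are subgaussian. Points of norm $\sqrt N$ can then be handled with polynomially many observations (Sec.~\ref{sec:example}).

\subsection*{Examples and Related Work}
Least mean squares (LMS), logistic regression and Huber regression have rank one. So do averages of sinusoids, which form Barron's class \cite{Bar93}. Averages of pairwise interaction costs have rank two, and logistic regression with $d$ classes has rank $d$. The losses need not be convex. The penalty $h$ models transfer learning as in \cite{KY20}, where one data set is reused under constraints that the agent never imposed.

For passive observations of function values in fixed dimension, \cite{AGT22} obtains nearly optimal recursive algorithms without knowledge of $\pi$. The recent paper \cite{AGL26} reduces the dimension in the rate when the whole function depends on a few coordinates. Functions of one common set of linear features are learned from chosen queries in \cite{FSV12}. Neither structure holds for \eqref{eq:cost}. In \cite{KS26}, Malliavin calculus replaces the kernel when Langevin trajectories and second derivatives are observed. An exponential lower bound for minimizing general convex functions from samples is proved in \cite{BS17}, and \cite{KZZ24} proves transfer inequalities for low degree polynomials. We are not aware of an earlier passive algorithm with polynomial sample complexity on the class \eqref{eq:cost}.

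Several of our tools come from elsewhere. Signed kernels are the standard device for bias reduction in fixed dimension \cite{Tsy90}. Truncating a Taylor series after a logarithmic change of variable is Barvinok's interpolation method \cite{Bar16}. Low degree parts of product importance weights are used for polynomial outcomes in \cite{CEY23}. Analytic continuation yields upper and lower bounds for population recovery in \cite{MS13,PSW17}. Projections of product measures are bounded through the Brascamp--Lieb inequality in \cite{Bal89,RV15}. The main new step here is Proposition~\ref{prop:proj}, a bound independent of $N$ for projections of {\em complex} product measures.

\subsection*{Organization}
Sec.~\ref{sec:informal} explains the algorithm informally. Sec.~\ref{sec:upper} states the assumptions and proves the upper bounds. Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:example} treats mis-specified gradients and transfer learning.

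\section{Informal Analysis of the Signed Kernel}\label{sec:informal}

This section gives intuition only. Take $\pi=\normal(0,I)$, $\al=0$ and $\mu=1$, and consider the smoothed gradient
\[
\bar g(w)=\int\nabla C(\theta)\prod_{i=1}^N\gamma_w(\theta(i))\,d\theta .
\]
The algorithm needs $\bar g(0)=\nabla C(0)$. The importance ratio for $\bar g(w)$ has second moment $(w(2-w))^{-N/2}$. So polynomially many observations give direct access to $\bar g$ only in a window of width about $N^{-1/2}$ around $w=1$.

For complex $w$, the product kernel has total variation $(|w|/\Real w)^{N/2}$, which is exponentially large. But a loss of rank $d$ sees only a $d$-dimensional projection of the kernel, whose total variation is $(|w|/\Real w)^{d/2}$. Hence $\bar g$ is analytic in the right half plane, with bounds that do not depend on $N$. Its first $m$ derivatives at $w=1$ determine it approximately down to $w\approx1/m$, that is, down to kernel width $m^{-1/2}$. The $j$th derivative has an unbiased estimate with variance of order $N^j$. This suggests bias $m^{-\beta/2}$ and variance $N^{O(m)}$.

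For a non-Gaussian density we need an analytic path from $\pi$ to a Dirac delta that keeps this cancellation. The path \eqref{eq:nu} does so for two reasons. Its mean is constant, so no drift accumulates over the $N$ coordinates. Also, its non-Gaussian part has weight $w^p$, which is small compared with $\Real w$ near $w=0$ on the image of the disc.

\section{Convergence Analysis of the Signed-kernel Algorithm}\label{sec:upper}

\subsection*{Assumptions}
Vectors carry the Euclidean norm and derivatives carry the induced operator norm. Fix integers $\beta\ge1$ and $1\le d\le N$, and a constant $\kappa\ge1$. For $\ell:\R^d\to\R$, put $\|\ell\|=|\nabla\ell(0)|+\sum_{j=1}^\beta\operatorname{Lip}(D^j\ell)$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The cost has the form \eqref{eq:cost}, where $U_Z$ has orthonormal columns, $\ell_Z(0)=0$ and $\E\|\ell_Z\|\le1$.
\item\label{A2} The sampling density is $\pi(\theta)=\prod_i\pi_i(\theta(i))$. Each $\pi_i$ has zero mean, is absolutely continuous, and satisfies
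\[
\pi_i(z)\ge\kappa^{-1}e^{-\kappa z^2},\qquad
\pi_i(z)+|d\pi_i(z)/dz|\le\kappa e^{-|z|/\kappa}\quad\text{a.e.}
\]
Each $\theta_j$ has density $\pi$ and is independent of the earlier observations.
\item\label{A3} Given $\theta_j$ and the earlier observations, $\xi_j$ has zero mean and $|\xi_j|^2$ has mean at most $N$.
\end{enumerate}

For $1\le R\le\sqrt N$, let $\Theta_R=\{\al:|\al|\le R,\ \max_i|\al(i)|\le1\}$. The penalty $h$ is any proper closed convex function whose domain lies in $\Theta_R$. A point $\al$ is {\em $\delta$-stationary} if
\[
\res(\al):=\operatorname{dist}\bigl(0,\nabla C(\al)+\partial h(\al)\bigr)\le\delta .
\]
For a given $\pi$, the {\em sample complexity} $n^*$ is the least $n$ with the following property. For each $h$, some estimator based on $n$ observations returns a $\delta$-stationary point with probability at least $3/4$, for all costs and noises that satisfy \ref{A1} and \ref{A3}.

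\subsubsection*{Discussion of Assumptions}
By \ref{A1}, $\nabla C$ is $1$-Lipschitz and $|\nabla C(\theta)|\le1+|\theta|$. Orthonormality is a normalization, since a linear change of the features can be absorbed into the loss. \ref{A2} holds for normal and logistic sampling, which are the two cases simulated in \cite{KY20}, and also for skewed and multimodal densities. The algorithm uses $\kappa$ and the location of the mean, but does not otherwise know $\pi$. \ref{A3} allows noise of unit variance in each coordinate. If $C$ is convex, a $\delta$-stationary point minimizes $C+h$ to within $2R\delta$.

Below, $A$ and $a$ denote large and small positive constants that can change from line to line. They depend at most on $(\kappa,d,\beta)$, and on fewer parameters where this is stated. The function $\Psi(N,\cdot)$ is increasing and concave, and vanishes at $0$. Together with Bernoulli's inequality, this gives
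\begin{equation}\label{eq:psi}
\Psi(N,\lambda m)\le\lambda\Psi(N,m),\qquad e^{\Psi(N,m)}\ge(1+N)(1+m)\qquad(\lambda,m\ge1).
\end{equation}

\subsection{Main Convergence Result}
Set $\mu^2=1/(24\kappa)$, and let $\Lambda=\Lambda(\kappa,p)$ be given by Lemma~\ref{lem:scalar} below. Fix a smooth function $\chi:\R\to[0,1]$ with compact support in $(-1,1)$ that equals $1$ on $[-1/2,1/2]$. The algorithm starts at a minimizer $\al_0$ of $h$, and outputs a uniformly chosen iterate among $\al_1,\ldots,\al_{k_*}$.

\begin{theorem}\label{thm:upper}
Assume \ref{A1}--\ref{A3} and let $0<\delta\le1/2$. With the parameters given in the proof, algorithm \eqref{eq:alg} returns a $\delta$-stationary point with probability at least $3/4$. The total number $n$ of observations, including those used for the estimates $\hat\pi_i$, can be bounded as follows.
\begin{enumerate}[label=(\alph*)]
\item $\log n\le A\,[R^2+\Psi(N,\delta^{-2/\beta})]$, where $A=A(\kappa,d,\beta)$.
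\item If $\beta=1$, then $\log n\le A\,[R^2+\Psi(N,d^2\delta^{-2}\log(d/\delta))]$, where $A=A(\kappa)$.
\end{enumerate}
\end{theorem}

\subsubsection*{Outline of Proof}
The proof rests on three propositions. In all three, \ref{A1} and \ref{A2} hold and $\al\in\Theta_R$. For $|\zeta|<1$ we write
\[
w=w(\zeta),\qquad\tau=\Real w,\qquad\sigma=|w|/\sqrt\tau .
\]
Given $U\in\R^{N\times d}$ with orthonormal columns, let $\rho_w$ be the image of the complex measure $\prod_i\nu_{i,w}(\theta(i))\,d\theta$ under $\theta\mapsto U'(\theta-\al)$. It has total mass one.

\begin{proposition}[Projections]\label{prop:proj}
Let $r=\beta+d+1$. Let $\varsigma=2$, or else let $\varsigma=\sigma$ and $p\ge r$. Then, with $A=A(\kappa,p)$,
\begin{equation}\label{eq:proj}
\int_{\R^d}|y|^j\,|\rho_w|(dy)\le(Ar)^{2r}\,\tau^{-d/4}\,\varsigma^{\,j+d/2},\qquad 1\le j\le\beta .
\end{equation}
\end{proposition}

\begin{proposition}[Bias]\label{prop:bias}
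Let $B=|\E_\pi\{K(\theta,\al)\nabla C(\theta)\}-\nabla C(\al)|$.
\begin{enumerate}[label=(\alph*)]
\item If $p=\beta+d+1$ and $\chi_j=\chi(j/m)$, then $B\le Am^{-\beta/2}$.
\item Let $\beta=1$, $p=3$ and $\delta\le1/2$. There are $a,A$ depending only on $\kappa$ such that $B\le\delta$ if $\chi_j=(1-a\delta^2/d)^j$ and $m\ge Ad^2\delta^{-2}\log(d/\delta)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Variance]\label{prop:var}
Let $V=\exp\{A[R^2+\Psi(N,m)]\}$ with $A=A(\kappa,p)$ large enough, and let $\|\cdot\|_4$ be the norm of $L^4(\pi)$. Then $\|K(\cdot,\al)\|_4\le V$. If $\hat\pi_i(z)\ge\kappa^{-1}e^{-\kappa z^2}$ and $|\hat\pi_i(z)-\pi_i(z)|\le\eta\le1/V$ for all $i$ and $z$, then $\|\widehat K(\cdot,\al)-K(\cdot,\al)\|_4\le V\eta$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:proj}}

We first locate the image of the disc, and then estimate one coordinate.

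\begin{lemma}\label{lem:w}
For $|\zeta|<1$,
\[
1-|\zeta|\le\tau\le\tfrac32,\qquad(\Imag w)^2\le2\tau/\Lambda,\qquad
|w-\min(\tau,1)|\le3/\Lambda,\qquad|w|\le\sigma^2\le3 .
\]
Also $|w|\le e^\Lambda|1-\zeta|$ and $|w-1|\le e^\Lambda|\zeta|$.
\end{lemma}

\begin{proof}
The number $v=e^{\Lambda w}=1+(e^\Lambda-1)(1-\zeta)$ satisfies $\Real v\ge1+(e^\Lambda-1)(1-|\zeta|)$ and $|v|\le2e^\Lambda$. Concavity of the logarithm gives $\tau\ge1-|\zeta|$. We also get $\tau\le1+1/\Lambda$ and $|\Imag w|<\pi/(2\Lambda)$. Since $\Real v\ge1$,
\[
\Lambda\tau\ge-\log\cos(\Lambda\Imag w)\ge\Lambda^2(\Imag w)^2/2 .
\]
Hence $\sigma^2=\tau+(\Imag w)^2/\tau\le3$, and $|w|\le\sigma^2$ because $\tau\le|w|$. The last two bounds follow from $|dw/d\zeta|\le e^\Lambda$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\varphi_i(s)=\int e^{\ii s(z-\al(i))}\nu_{i,w}(z)\,dz$. There are $b=b(\kappa)>0$, $\Lambda=\Lambda(\kappa,p)$ and $A=A(\kappa,p)$ such that, with
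\[
\Phi(s)=(1+b\tau s^2)^{-1/2},\qquad t(s)=\min(1,b\tau s^2),
\]
we have for all real $s$
\begin{equation}\label{eq:scalar}
|\varphi_i|\le\Phi^{7/8},\qquad|\varphi_i^{(1)}|\le A\sigma\sqrt t\,\Phi,\qquad
|\varphi_i^{(j)}|\le j!\,(A\varsigma)^j\,\Phi .
\end{equation}
The last bound holds with $\varsigma=2$ for all $j\ge1$, and with $\varsigma=\sigma$ for $1\le j\le p$.
\end{lemma}

The first bound has no constant factor. This is what allows us to multiply $N$ such bounds.

\begin{proof}
Write $\varphi_i=(1-w^p)G+w^p\psi$. Here $G(s)=e^{-\mu^2ws^2/2}$, and $\psi$ is the characteristic function of the zero mean density $q_i(\cdot+\al(i))$. This density and its derivative have exponential tails, uniformly in $|\al(i)|\le1$. Bounding its moments and integrating by parts once, we get
\begin{equation}\label{eq:psib}
|\psi^{(j)}(s)|\le\frac{A^{j+1}j!}{1+|s|}\quad(j\ge0),\qquad
|\psi^{(1)}(s)|\le A|s|,\qquad|1-\psi(s)|\le As^2,
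\end{equation}
where $A=A(\kappa)$.

We claim that $|\psi(s)|^2\le(1+as^2)^{-1}$ for some $a=a(\kappa)$. This is a classical argument of Cram\'er. For $|s|\ge2A$ the claim follows from \eqref{eq:psib}, which also gives $|\psi(s)|\le1/2$ there. For $0<|s|<2A$, choose $l$ with $2^l|s|\in[2A,4A)$. Iterating the inequality $1-|\psi(2s)|^2\le4(1-|\psi(s)|^2)$ gives $1-|\psi(s)|^2\ge\frac34\,4^{-l}\ge3s^2/(64A^2)$, which proves the claim.

Take $b=\min(2a/3,\mu^2/2)$. Then $b\tau\le1$, and each of $|\psi(s)|$, $e^{-\mu^2\tau s^2/4}$ and $(1+|s|)^{-1}$ is at most $\Phi(s)$. Since $\log(1+t)\ge t/2$ on $[0,1]$, we also have
\begin{equation}\label{eq:spare}
e^{t(s)/32}\le\Phi(s)^{-1/8}.
\end{equation}

Let $\tau_0=\min(\tau,1)$ and decompose
\[
\varphi_i=\bigl[(1-\tau_0^p)G+\tau_0^p\psi\bigr]+(w^p-\tau_0^p)(\psi-G).
\]
The bracket is a convex combination, so its modulus is at most $\Phi$. Lemma~\ref{lem:w} gives $|w|^2\le3\tau$, and $p\ge3$, so
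\[
|w^p-\tau_0^p|\le p|w|^{p-1}|w-\tau_0|\le A\tau/\Lambda .
\]
Next, $|\psi-G|\le A\min(1,s^2)\Phi$. For $|s|\le1$ this follows from \eqref{eq:psib} and $|1-G|\le\mu^2|w|s^2/2$. For $|s|>1$ it follows from $|\psi|+|G|\le2\Phi$. So far no constant depends on $\Lambda$. Since $b\tau\min(1,s^2)\le t(s)$, we can choose $\Lambda$ so large that $|\varphi_i|\le(1+t/32)\Phi$. Now \eqref{eq:spare} gives the first bound in \eqref{eq:scalar}.

For complex $z$ with $|z|\le1/\sigma$,
\[
\Real[w(s+z)^2]\ge\tau s^2-2\sqrt\tau|s|-1\ge\tau s^2/2-3 .
\]
Cauchy's estimate therefore gives $|G^{(j)}|\le Aj!\,\sigma^j\Phi$. By \eqref{eq:psib}, $|w^p\psi^{(j)}|\le\sigma^{2p}A^{j+1}j!\,\Phi$. As $\sigma\le\sqrt3$, these two bounds give the last assertion in both cases. Finally,
\[
|G^{(1)}|=\mu^2\sigma\sqrt\tau|s|\,e^{-\mu^2\tau s^2/2}\le A\sigma\sqrt t\,\Phi,\qquad
|w^p\psi^{(1)}|\le A\sigma\sqrt\tau\min(1,|s|)\,\Phi\le A\sigma\sqrt t\,\Phi ,
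\]
which gives the second bound.
\end{proof}

\noindent{\em Completion of the Proof of Proposition~\ref{prop:proj}.}
Let $u_1',\ldots,u_N'$ be the rows of $U$, so that $\sum_iu_iu_i'=I_d$. The Fourier transform of $\rho_w$ is $M(\omega)=\prod_i\varphi_i(u_i'\omega)$. Write $\Phi_i=\Phi(u_i'\omega)$, $t_i=t(u_i'\omega)$ and $\bar t=\sum_it_i$. Fix $l\le d$ and put $v_i=|u_i(l)|$, so that $\sum_iv_i^2=1$.

By Leibniz's rule and \eqref{eq:scalar}, $|\partial_l^rM|/r!$ is at most the coefficient of $x^r$ in
\[
\prod_i\Phi_i^{7/8}\cdot\prod_i\Bigl(1+A\varsigma\sqrt{t_i}\,v_ix+\sum_{j=2}^r(A\varsigma v_ix)^j\Bigr).
\]
At $x=[2A\varsigma(1+\sqrt{\bar t})]^{-1}$ the second product is at most $e$, because $\sum_i\sqrt{t_i}\,v_i\le\sqrt{\bar t}$ and $\sum_iv_i^2=1$. All its coefficients are nonnegative, so the coefficient of $x^r$ is at most $e\,[2A\varsigma(1+\sqrt{\bar t})]^r$. Since $(1+\sqrt{\bar t})^r\le(Ar)^{r/2}e^{\bar t/32}$, inequality \eqref{eq:spare} yields
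\begin{equation}\label{eq:M}
|M|\le\prod_i\Phi_i^{3/4},\qquad|\partial_l^rM|\le(Ar)^{3r/2}\varsigma^r\prod_i\Phi_i^{3/4}.
\end{equation}

We now use the geometric Brascamp--Lieb inequality \cite{Bal89}: if unit vectors $\bar u_i$ and numbers $c_i>0$ satisfy $\sum_ic_i\bar u_i\bar u_i'=I_d$, then
\[
\int_{\R^d}\prod_if_i(\bar u_i'\omega)^{c_i}\,d\omega\le\prod_i\Bigl(\int_\R f_i\Bigr)^{c_i}
\]
for all integrable $f_i\ge0$. Discard the zero rows and take $\bar u_i=u_i/|u_i|$ and $c_i=|u_i|^2$. Then $c_i\le1$ and $\sum_ic_i=d$. Bernoulli's inequality gives $\Phi_i\le\Phi(\bar u_i'\omega)^{c_i}$. Therefore
\[
\int_{\R^d}\prod_i\Phi_i^{3/2}\,d\omega\le\Bigl(\int_\R(1+b\tau s^2)^{-3/4}ds\Bigr)^d\le A^d\tau^{-d/2}.
\]
By \eqref{eq:M} and Plancherel's theorem, $\rho_w$ has a square integrable density. Using $|y|^{2r}\le d^{r-1}\sum_ly(l)^{2r}$, we get
\[
\int\bigl(1+|y/\varsigma|^{2r}\bigr)|\rho_w(y)|^2\,dy\le(Ar)^{4r}\tau^{-d/2}.
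\]
Moreover, $\int|y|^{2j}(1+|y/\varsigma|^{2r})^{-1}dy\le A\varsigma^{2j+d}$, because $2r\ge2j+d+1$ and the areas of unit spheres are bounded over all dimensions. The Cauchy--Schwarz inequality now gives \eqref{eq:proj}. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

The kernel does not depend on $Z$, and $\E\|\ell_Z\|\le1$. By linearity it suffices to treat one loss $\ell(U'\theta)$ with $\|\ell\|\le1$. Put $g(y)=\nabla\ell(U'\al+y)$ and
\[
F(\zeta)=\int g\,d\rho_{w(\zeta)}=\sum_{j\ge0}F_j\zeta^j .
\]
The densities $\nu_{i,w(\zeta)}$ are analytic in $\zeta$ and have exponential tails, locally uniformly in $|\zeta|<1$. So $F$ is analytic there. Cauchy's formula and Fubini's theorem give $F_j=\E_\pi\{K_j(\theta,\al)\nabla\ell(U'\theta)\}$. Thus we must bound $|\sum_{j\le m}\chi_jF_j-g(0)|$.

\smallskip\noindent{\em Part (a).}
Let $P(w)$ be the integral against $\rho_w$ of the Taylor polynomial of $g$ at $0$ of degree $\beta-1$. Write $F(\zeta)=P(w(\zeta))+E(\zeta)$. Taylor's theorem and Proposition~\ref{prop:proj} give
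\begin{equation}\label{eq:E}
|E(\zeta)|\le A\tau^{-d/4}\sigma^{\beta+d/2}.
\end{equation}

We treat $P$ first. By \eqref{eq:nu}, a moment of $\rho_w$ of order $j$, with $1\le j<\beta$, is a polynomial in $w$ of degree at most $(p+1)\beta$. For real $w\in(0,1]$ we have $\sigma=\sqrt w$, so \eqref{eq:proj} bounds this polynomial by $Aw^{j/2}$. Hence it vanishes at $0$ and its coefficients are bounded by $A$. It follows that $P(0)=g(0)$, and that $P(w(\zeta))-g(0)$ is analytic and bounded by $A$ on a disc $|\zeta|\le1+a$. Its Taylor coefficients decay geometrically, and they sum to zero because $w(1)=0$. Since $\chi_j=1$ for $j\le m/2$, the term $P$ contributes $g(0)+O(e^{-am})$ to $\sum_j\chi_jF_j$.

The contribution of $E$ is
\[
\frac1{2\pi}\int_{-\pi}^{\pi}E(e^{-1/m+\ii x})\,J(x)\,dx,\qquad
J(x)=\sum_{j\in\mathbb Z}\chi(j/m)\,e^{j/m}e^{-\ii jx}.
\]
The function $\chi(z)e^z$ is smooth with compact support. Summing by parts $\beta+d+2$ times, and using also $|J|\le Am$, we get $|J(x)|\le Am(1+m|x|)^{-\beta-d-2}$. On the circle of integration, Lemma~\ref{lem:w} gives $\tau\ge1/(2m)$ and $\sigma\le A(1+m|x|)/\sqrt m$. So \eqref{eq:E} becomes
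\[
|E(e^{-1/m+\ii x})|\le Am^{-\beta/2}(1+m|x|)^{\beta+d/2}.
\]
The integral is therefore at most $Am^{-\beta/2}$.

\smallskip\noindent{\em Part (b).}
Here all constants depend only on $\kappa$. Put $x=a\delta^2/d$, so that $\sum_{j\le m}\chi_jF_j$ is a partial sum of the series for $F(1-x)$. At $\zeta=1-x$ the number $w$ is real, and $0<w\le\min(1,Ax)$. Each $\nu_{i,w}$ is then a probability density with mean $\al(i)$ and variance at most $Ax$. Hence $\int|y|^2d\rho_w\le Adx$. For small $a$ this gives $|F(1-x)-g(0)|\le\delta/2$.

On the circle $|\zeta|=1-x/2$ we have $\tau\ge x/2$. Proposition~\ref{prop:proj} with $\varsigma=2$ gives $|F-g(0)|\le(Ad/x)^{Ad}$ there. By Cauchy's estimate and $1-x\le(1-x/2)^2$,
\[
\sum_{j>m}(1-x)^j|F_j|\le(Ad/x)^{Ad}\,\frac2x\,e^{-mx/2}.
\]
This is at most $\delta/2$ for the stated $m$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}

Let $f_i=\nu_{i,w}/\pi_i$ and $|\zeta|=\varrho$. By \eqref{eq:nu}, $f_i=w^p(1-\vartheta_i)+\tilde\gamma_i/\pi_i$, where $\tilde\gamma_i$ is the sum of the two Gaussian terms. Their centers lie in $[-2,2]$, and $\Real(1/w)=\sigma^{-2}\ge1/3$. Our choice of $\mu$ thus gives
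\begin{equation}\label{eq:env}
|\tilde\gamma_i(z)|\le A\bigl(|1-w^p|\,\tau^{-1/2}+\vartheta_i\bigr)e^{-2\kappa z^2}.
\end{equation}
Cauchy's formula, Minkowski's inequality and independence give
\begin{equation}\label{eq:cauchy}
\|K\|_4\le(m+1)\,\varrho^{-m}\max_{|\zeta|=\varrho}\prod_i\|f_i\|_4 .
\end{equation}

If $m\le N$, take $\varrho=\frac12\sqrt{m/N}$. Then \eqref{eq:env}, \ref{A2} and Lemma~\ref{lem:w} give $|f_i-1|\le A(\varrho+|\al(i)|)$. Since $\E_\pi f_i=1$, the linear term in $|1+(f_i-1)|^4$ has zero mean. So $\|f_i\|_4^4\le1+A(\varrho^2+\al(i)^2)$, and the product in \eqref{eq:cauchy} is at most $e^{A(m+R^2)}$.

If $m>N$, take $\varrho=1-N/(2m)$. Then $\varrho^{-m}\le e^N$ and $|f_i|\le A\tau^{-1/2}\le A\sqrt{m/N}$.

In both cases, \eqref{eq:psi} shows that the right side of \eqref{eq:cauchy} is at most $\exp\{A[R^2+\Psi(N,m)]\}$.

Now let $\hat f_i=w^p(1-\vartheta_i)+\tilde\gamma_i/\hat\pi_i$ be the factors of $\widehat K$. In both cases $\tau\ge1/(2m)$, so \eqref{eq:env} gives $|\hat f_i-f_i|\le A\sqrt m\,\eta$. Expanding the product and using $\|f_i\|_4\ge1$, we get
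\[
\Bigl\|\prod_i\hat f_i-\prod_if_i\Bigr\|_4\le\bigl(e^{AN\sqrt m\,\eta}-1\bigr)\prod_i\|f_i\|_4 .
\]
By \eqref{eq:psi}, $N\sqrt m\,\eta\le1$, so the first factor is at most $AN\sqrt m\,\eta$. Apply Cauchy's formula as in \eqref{eq:cauchy}, and absorb $AN\sqrt m$ into $V$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:descent}

By Proposition~\ref{prop:bias} we can choose the kernel so that $B\le\delta/100$. This takes $m=\lceil A\delta^{-2/\beta}\rceil$ in case (a), and $m=\lceil Ad^2\delta^{-2}\log(d/\delta)\rceil$ in case (b).

\smallskip\noindent{\em Estimating the marginals.}
Let $\eta=a\delta/(V\sqrt N)$ and $x=\eta/(2\kappa)$. Set aside $n_0=\lceil32\kappa^2\eta^{-4}\log(16N)\rceil$ observations. Let $\hat\pi_i(z)$ be the fraction of them with $\theta(i)\in(z,z+x]$, divided by $x$, and raised to $\kappa^{-1}e^{-\kappa z^2}$ where it is smaller than this value. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} says that an empirical distribution function has uniform error above $y$ with probability at most $2e^{-2n_0y^2}$. Take $y=\eta^2/(8\kappa)$. With probability at least $7/8$, we have $|\hat\pi_i-\pi_i|\le\kappa x+2y/x=\eta$ for all $i$. Condition on $n_0$ observations for which this holds.

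\smallskip\noindent{\em Gradient error.}
Put $e_k=\hat g_k-\nabla C(\al_k)$, and note that $\|\nabla C\|_4\le A\sqrt N$. By Proposition~\ref{prop:var}, replacing $K$ with $\widehat K$ adds at most $AV\eta\sqrt N\le\delta/100$ to the bias. By \ref{A3}, each term of $\hat g_k$ has conditional second moment at most $ANV^2$. The centered terms are martingale differences. So $L=\lceil ANV^2/\delta^2\rceil$ ensures that $\E|e_k|^2\le\delta^2/2000$.

\smallskip\noindent{\em Descent.}
This step is standard; see \cite{GLZ16}. Let $\Delta_k=\al_{k+1}-\al_k$. By \eqref{eq:alg}, $-\hat g_k-\Delta_k\in\partial h(\al_{k+1})$. Since $\nabla C$ is $1$-Lipschitz, it follows that $\res(\al_{k+1})\le2|\Delta_k|+|e_k|$ and
\[
(C+h)(\al_{k+1})-(C+h)(\al_k)\le-e_k'\Delta_k-\tfrac12|\Delta_k|^2\le|e_k|^2-\tfrac14|\Delta_k|^2 .
\]
As $\al_0$ minimizes $h$, the total decrease of $C+h$ is at most $2R(1+R)\le4N$. Summing over $k$, with $k_*=\lceil1280N/\delta^2\rceil$, we get
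\[
\frac1{k_*}\sum_{k=1}^{k_*}\E\res(\al_k)^2\le\frac{128N}{k_*}+\frac{34\,\delta^2}{2000}\le\frac{\delta^2}8 .
\]
By Markov's inequality the output fails with conditional probability at most $1/8$, and hence with total probability at most $1/4$. Finally, $n=n_0+k_*L$ is bounded by a fixed polynomial in $V$, $N$ and $1/\delta$. Both bounds now follow from \eqref{eq:psi}. \qed

\section{Sample Complexity of Passive Algorithms}\label{sec:lower}

\subsection{Main Results on Lower Bounds}

The next theorem holds for {\em each} density that satisfies \ref{A2}, and for estimators that know this density.

\begin{theorem}\label{thm:lower}
Assume \ref{A2}, and let $0<\delta\le\delta_0$.
\begin{enumerate}[label=(\alph*)]
\item $\log n^*\ge a\,[R^2+\Psi(N,\delta^{-2/\beta})]$, where $a,\delta_0>0$ depend only on $(\kappa,\beta)$. This holds already for convex losses of rank one.
\item If $\beta=1$ and $d\ge2$, then $n^*\ge a\exp\{a\min(N,d^2/\delta^2)\}$, where $a,\delta_0>0$ depend only on $\kappa$.
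\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the characterization announced in Sec.~\ref{sec:intro}. For its second part, note that $\Psi(N,m)=o(N)$ when $m=o(N)$.

\begin{corollary}\label{cor:main}
There are $a,A,\delta_0>0$, depending only on $(\kappa,d,\beta)$, such that for all $N\ge d$, $1\le R\le\sqrt N$, $0<\delta\le\delta_0$ and all $\pi$ satisfying \ref{A2},
\[
a\,\bigl[R^2+\Psi(N,\delta^{-2/\beta})\bigr]\le\log n^*\le A\,\bigl[R^2+\Psi(N,\delta^{-2/\beta})\bigr].
\]
Next let $\beta=1$, fix $\kappa$, $R$ and $\delta\le\delta_0(\kappa)$, and let $d$ vary with $N\to\infty$. Then $\log n^*=o(N)$ if $d=o(\sqrt{N/\log N})$, and $\log n^*=\Omega(N)$ if $d\ge\sqrt N$.
\end{corollary}

The following result applies to the projected forms of \eqref{eq:classical} and of the multi-kernel algorithm of \cite{KY20}. Note that $\Theta_1$ is the unit ball.

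\begin{proposition}\label{prop:positive}
Assume \ref{A2} and $N\ge A(\kappa)$. Let $h$ be zero on $\Theta_1$ and infinite elsewhere. There is a cost satisfying \ref{A1} with $d=1$ such that the following holds with probability at least $1-ne^{-aN}$. For every choice of weights $\lambda_{k,j}\ge0$, which may depend on all the data, the recursion
\[
\al_{k+1}=\operatorname{Proj}_{\Theta_1}\Bigl(\al_k-\sum_{j=1}^n\lambda_{k,j}\nabla C(\theta_j)\Bigr),\qquad\al_0=0,
\]
has $\res(\al_k)\ge a$ for all $k$. Here $a=a(\kappa,\beta)$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

We use Le Cam's two point method in the following form.

\begin{lemma}\label{lem:two}
Let $C_+$ and $C_-$ satisfy \ref{A1}. If for some $h$ they have no common $\delta$-stationary point, then $n^*\ge1/\E_\pi|\nabla C_+-\nabla C_-|^2$. This is the case if $\delta<1$ and $C_\pm=Q\pm f$, where $Q$ is a nonnegative quadratic form and $|\nabla f(0)|>2\delta$.
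\end{lemma}

\begin{proof}
Take independent $\normal(0,I)$ noise. The laws of $n$ observations under the two costs have Kullback--Leibler divergence $\frac n2\E_\pi|\nabla C_+-\nabla C_-|^2$. If an estimator succeeds for both costs, their total variation distance is at least $1/2$. Pinsker's inequality gives the first claim.

For the second, take $h(\al)=|\al|^2/2$ on $\Theta_R$, and suppose that $\al$ is $\delta$-stationary for both costs. Averaging the two conditions gives $|\nabla Q(\al)+\al+v|\le\delta$ for some normal vector $v$ of $\Theta_R$ at $\al$. Since $v'\al\ge0$ and $\nabla Q(\al)'\al\ge0$, we get $|\al|\le\delta$. So $\al$ is an interior point, and subtracting the two conditions gives $|\nabla f(\al)|\le\delta$. But $\nabla f$ is $1$-Lipschitz, so $|\nabla f(0)|\le2\delta$, a contradiction.
\end{proof}

The hard costs depend on a statistic that vanishes at the origin and is close to $1$ on the samples:
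\begin{equation}\label{eq:T}
T(\theta)=\frac1S\sum_{i=1}^N\bigl(1-e^{-\theta(i)^2}\bigr),\qquad
S=\sum_{i=1}^N\E_\pi\bigl(1-e^{-\theta(i)^2}\bigr).
\end{equation}

\begin{lemma}\label{lem:T}
With constants that depend only on $\kappa$, we have $aN\le S\le N$ and $|\partial_iT|\le1/S$. For integers $m\ge2$,
\[
\Prob(T<\tfrac12)\le e^{-aN},\qquad
\E_\pi|T-1|^{2m-2}\le(Am/N)^{m-1},\qquad
\E_\pi e^{-2mT}\le(1+am/N)^{-N/2}.
\]
For each $\lambda\ge1$ there is a symmetric random vector $\omega_\lambda\in\R^N$ such that $\E\cos(\omega_\lambda'\theta)=e^{-\lambda T(\theta)}$ for all $\theta$, and $\E|\omega_\lambda|^{\beta+1}\le A(\kappa,\beta)\,\lambda^{(\beta+1)/2}$.
\end{lemma}

\begin{proof}
The bound on $\partial_iT$ holds because $|2ze^{-z^2}|\le1$. Since $\pi_i\le\kappa$, we have $\Prob(1-e^{-\theta(i)^2}\le y)\le A\sqrt y$ for all $y>0$. So each summand in \eqref{eq:T} stochastically dominates $au^2$, where $u$ is uniform on $[0,1]$. This gives $S\ge aN$. It also gives the bound on $\E_\pi e^{-2mT}$, because
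\[
\int_0^1e^{-xu^2}du\le\int_0^1(1+2xu^2/3)^{-3/2}du=(1+2x/3)^{-1/2}\qquad(x\ge0).
\]
By Hoeffding's lemma, $T-1$ is subgaussian with variance parameter $A/N$. This gives the other two bounds.

Let $\omega_\lambda(i)=\sqrt{2P_i}\,Z_i$, where the $P_i$ are Poisson with mean $\lambda/S$, the $Z_i$ are standard normal, and all are independent. Then
\[
\E e^{\ii\omega_\lambda'\theta}=\prod_i\E e^{-P_i\theta(i)^2}=e^{-\lambda T(\theta)}.
\]
Given the $P_i$, Minkowski's inequality bounds the $L^{(\beta+1)/2}$ norm of $|\omega_\lambda|^2$ by $A\sum_iP_i$. This sum is Poisson with mean between $\lambda$ and $A\lambda$, which proves the moment bound.
\end{proof}

\noindent{\em The term $\Psi$.}
For an integer $m\ge2$, let
\[
H(z)=\Bigl(\frac{m-z}{m+z}\Bigr)^m\frac1{(1+z)^2}.
\]
On the half plane $\Real z\ge-1/2$, the first factor is analytic with modulus at most $\bigl(\frac{m+1/2}{m-1/2}\bigr)^m\le4$. Laplace inversion along the line $\Real z=-1/2$ gives a real function $\phi$ such that
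\[
H(z)=\int_0^\infty e^{-\lambda z}\phi(\lambda)\,d\lambda\quad(z\ge0),\qquad|\phi(\lambda)|\le4e^{-\lambda/2}.
\]
Let $c=a_1m^{-(\beta+1)/2}$ with $0<a_1\le1$, and let $\tilde\omega_\lambda=\sqrt m\,e_1+\omega_{(1+\lambda)m}$, where $e_1$ is the first unit vector. By Lemma~\ref{lem:T},
\[
f(\theta):=c\,\sin\bigl(\sqrt m\,\theta(1)\bigr)\,e^{-mT}H(mT)
=c\int_0^\infty\phi(\lambda)\,\E\sin(\tilde\omega_\lambda'\theta)\,d\lambda .
\]
Define
\[
C_\pm(\theta)=c\int_0^\infty\E\Bigl\{\tfrac12|\phi(\lambda)|\,(\tilde\omega_\lambda'\theta)^2\pm\phi(\lambda)\sin(\tilde\omega_\lambda'\theta)\Bigr\}\,d\lambda=Q(\theta)\pm f(\theta).
\]
Each expression in braces is a convex loss of rank one, with norm at most $A|\phi(\lambda)|(1+|\tilde\omega_\lambda|)^{\beta+1}$. Write the integral over $\lambda$ as an expectation under the density $e^{-\lambda}$. Then $C_\pm$ have the form \eqref{eq:cost}, with
\[
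\E\|\ell_Z\|\le Ac\int_0^\infty e^{-\lambda/2}\bigl((1+\lambda)m\bigr)^{(\beta+1)/2}d\lambda\le Aa_1 .
\]
Fix $a_1=a_1(\kappa,\beta)$ so that \ref{A1} holds. We have $|\nabla f(0)|=a_1m^{-\beta/2}$. This exceeds $2\delta$ for $m=\lfloor a\delta^{-2/\beta}\rfloor$ with $a$ small, and $m\ge2$ if $\delta_0$ is small.

It remains to show that $\nabla f$ is very small on the samples. For $T\ge0$, the function $e^{-mT}H(mT)$ and its derivative in $T$ are bounded by $5m\,e^{-mT}\bigl|\frac{1-T}{1+T}\bigr|^{m-1}$, and the function itself obeys this bound without the factor $5m$. Since $cm\le1$ and $|\nabla T|\le A$,
\[
|\nabla f|\le A\,e^{-mT}\min(1,|T-1|)^{m-1}.
\]
Lemma~\ref{lem:T} now gives
\begin{equation}\label{eq:small}
\E_\pi|\nabla f|^2\le A\min\bigl\{(Am/N)^{m-1},\,(1+am/N)^{-N/2}\bigr\}\le Ae^{-a\Psi(N,m)}.
\end{equation}
To check the last step, suppose first that $m/N$ is below a small constant. Then use the first term and $\Psi\le m\log(1+N/m)+m$. Otherwise use the second term and $\Psi\le N+N\log(1+m/N)$.

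By \eqref{eq:psi}, $\Psi(N,m)$ is large when $\delta_0$ is small, so the prefactor in \eqref{eq:small} can be absorbed. Lemma~\ref{lem:two} and \eqref{eq:psi} yield $\log n^*\ge a\Psi(N,\delta^{-2/\beta})$.

\smallskip\noindent{\em The term $R^2$.}
Let $u=(1,\ldots,1)'/\sqrt N$. Let $h$ be zero on the segment $[0,Ru]\subset\Theta_R$ and infinite elsewhere. Take $C_+(\theta)=-a_2u'\theta$ and $C_-(\theta)=\ell(u'\theta)$. Here $\ell(0)=0$, and the slope of $\ell$ increases smoothly from $-a_2$ on $(-\infty,R-1]$ to $a_2$ on $[R,\infty)$. Both costs are convex, and satisfy \ref{A1} for a small $a_2=a_2(\beta)\le1/2$.

If $\delta<a_2$, the only $\delta$-stationary point for $C_+$ is $Ru$, and this point is not $\delta$-stationary for $C_-$. The two gradients differ by at most $1$, and only where $u'\theta>R-1$. By \ref{A2}, $\E_\pi e^{x\theta(i)}\le e^{Ax^2}$ for $|x|\le a$. Since $R\le\sqrt N$, Chernoff's bound gives $\Prob(u'\theta>R-1)\le e^{-a(R-1)^2}$. Hence $\log n^*\ge a(R-1)^2$ by Lemma~\ref{lem:two}. Averaging the two lower bounds and using $\Psi\ge1$ completes the proof. \qed

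\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $q=d-1$. The unit ball of $\R^q$ has volume $v_q\le\min\{6,(2\pi e/q)^{q/2}\}$. The bump $G_0(y)=\chi(|y|^2)$ on $\R^q$ has Fourier transform bounded by $v_q$. Remove its low frequencies:
\[
G(y)=G_0(y)-(2\pi)^{-q}\int_{|s|\le q/10}\widehat G_0(s)\,e^{\ii s'y}\,ds .
\]
For $j=0,1,2$, the $j$th derivative of the subtracted term has norm at most
\[
(2\pi)^{-q}v_q^2\,(q/10)^{q+j}\le(q/10)^j(e/10)^q\le0.3 .
\]
So $G$ is real, $G(0)\ge0.7$, and $G$ and its first two derivatives are bounded by an absolute constant.

Let $\Gamma$ be a $q\times N$ matrix with independent $\normal(0,1/N)$ entries. For $0<x\le1$, put
\[
f(\theta)=a_3\,x^2\sin(\theta(1)/x)\;\E\,G(\Gamma\theta/x).
\]
The map $\theta\mapsto(\theta(1),\Gamma\theta)$ has rank at most $d$. Its squared operator norm has mean bounded by an absolute constant, because $q\le N$. So $\pm f$ satisfy \ref{A1} with $\beta=1$ for a small absolute constant $a_3$, and $|\nabla f|\le A$ everywhere. Take $x=3\delta/a_3$, so that $|\nabla f(0)|>2\delta$.

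Let $u=|\theta|^2/N>0$. Since $\Gamma\theta\sim\normal(0,uI_q)$,
\[
\E\,G(\Gamma\theta/x)=\bar G(u):=(2\pi)^{-q}\int_{|s|>q/10}\widehat G_0(s)\,e^{-u|s|^2/(2x^2)}\,ds .
\]
If $T\ge1/2$, then $u\ge ST/N\ge a$, and so $u\ge8x^2$ when $\delta_0$ is small. In the integral we then have $u|s|^2/(2x^2)\ge uq^2/(400x^2)+2|s|^2$. Therefore
\[
|\bar G(u)|+x^2|d\bar G(u)/du|\le6\,e^{-uq^2/(400x^2)}.
\]
As $|\nabla u|\le2\sqrt u$, it follows that $|\nabla f|\le Ae^{-ad^2/\delta^2}$ on $\{T\ge1/2\}$. By Lemma~\ref{lem:T},
\[
\E_\pi|\nabla f|^2\le Ae^{-ad^2/\delta^2}+Ae^{-aN}.
\]
Apply Lemma~\ref{lem:two} with $Q=0$. \qed

\subsection{Proof of Proposition~\ref{prop:positive}}

Take $C(\theta)=a_4\,[\theta(1)-4\sin(\theta(1))\,e^{-4T(\theta)}]$. By Lemma~\ref{lem:T}, the product $\sin(\theta(1))e^{-4T}$ equals $\E\sin((e_1+\omega_4)'\theta)$. So \ref{A1} holds with $d=1$ for a small $a_4=a_4(\kappa,\beta)$. Also
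\[
\bigl|\partial_1C/a_4-\bigl(1-4\cos(\theta(1))\,e^{-4T}\bigr)\bigr|\le16/S .
\]
Let $N$, and hence $S$, be large. Where $T\ge1/2$ we have $\partial_1C>0$, since $4e^{-2}<1$. On $\Theta_1$ we have $T\le1/S$, and so $\partial_1C\le-a_4$, since $4\cos1>2$.

With probability at least $1-ne^{-aN}$, all $n$ samples have $T\ge1/2$. Projection onto the ball preserves signs, so $\al_k(1)\le0$ for all $k$. Each element of $\partial h(\al_k)$ is a nonnegative multiple of $\al_k$. Hence every element of $\nabla C(\al_k)+\partial h(\al_k)$ has first coordinate at most $-a_4$. \qed

\section{Example: Mis-specified Gradients and Transfer Learning}\label{sec:example}

We now allow sampling points that depend on the past, and target points of norm of order $\sqrt N$. We replace \ref{A2}, and the restriction to $\Theta_R$, by the following assumption.

\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{A4} We have $\theta_j=X_j+W_j$, where $X_j$ is observed before $\theta_j$, and $W_j\sim\normal(0,I)$ is independent of $X_j$ and the past. The points $X_j$ and the domain of $h$ lie in the ball of radius $\kappa\sqrt N$ about $0$. If $\al_k$ is the current iterate, then
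\[
\E_Z\bigl\{\|\ell_Z\|\exp\bigl(|U_Z'(X_j-\al_k)|^2/\kappa\bigr)\bigr\}\le\kappa .
\]
\end{enumerate}
Take $\mu=1$, $\Lambda=2\kappa$ and $\chi_j=\chi(j/m)$. For an observation with center $X$, replace the product in \eqref{eq:kernel} by
\begin{equation}\label{eq:gauss}
\prod_{i=1}^N\frac{\gamma_w\bigl(\theta(i)-\al(i)-w\,[X(i)-\al(i)]\bigr)}{\gamma_1\bigl(\theta(i)-X(i)\bigr)},\qquad w=w(\zeta).
\end{equation}

\begin{theorem}\label{thm:gauss}
Assume \ref{A1}, \ref{A3} and \ref{A4}, and let $0<\delta\le1/2$. With the kernel defined by \eqref{eq:gauss}, algorithm \eqref{eq:alg} returns a $\delta$-stationary point with probability at least $3/4$ from at most $(2N)^{A\delta^{-2/\beta}}$ observations.
\end{theorem}

\begin{proof}
Condition on $X$ and the past, and put $v=U'(X-\al)$. The numerator of \eqref{eq:gauss} has a projection $\rho_w$ with Fourier transform $\exp(\ii w\,\omega'v-w|\omega|^2/2)$. So its density is $\prod_{l\le d}\gamma_w(y(l)-wv(l))$, and its moments of order $j$ are polynomials in $w$ of degree at most $j$. Completing the square shows that $|\rho_w|$ is the $\normal(\sigma^2v,\sigma^2I_d)$ density multiplied by
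\[
(\sigma/\sqrt\tau)^{d/2}\exp\bigl((\sigma^2-\tau)|v|^2/2\bigr).
\]
By Lemma~\ref{lem:w}, $\sigma^2-\tau\le2/\Lambda=1/\kappa$. Hence
\[
\int|y|^j\,|\rho_w|(dy)\le A\,e^{|v|^2/\kappa}\,\tau^{-d/4}\sigma^{j+d/2},\qquad1\le j\le\beta .
\]
This is \eqref{eq:proj} with an extra factor $e^{|v|^2/\kappa}$. The proof of Proposition~\ref{prop:bias}(a) applies with that factor. Averaging over $Z$ with \ref{A4} gives bias at most $Am^{-\beta/2}$.

On the circle $|\zeta|=a/N$ we have $|w-1|\le e^\Lambda a/N$. Since $|X-\al|^2\le4\kappa^2N$, the modulus of \eqref{eq:gauss} is at most $\exp\{(1+|W|^2/N)/16\}$ if $a$ is small enough. Its $L^4$ norm is therefore bounded, and Cauchy's formula gives $\|K\|_4\le A(m+1)(N/a)^m$.

Take $m=\lceil A\delta^{-2/\beta}\rceil$. The last two steps of Sec.~\ref{sec:descent} now apply, with the total decrease of $C+h$ bounded by $AN$ and $k_*=\lceil AN/\delta^2\rceil$.
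\end{proof}

\subsubsection*{Mis-specified gradients}
In the model of \cite[Sec.~V]{KY20}, the algorithm requests a gradient at $\al_k$ and the agent evaluates it at a randomly perturbed point. For Gaussian perturbations this is the case $X_j=\al_k$, and the last condition in \ref{A4} holds automatically. Each request is displaced by about $\sqrt N$, yet polynomially many requests suffice.

\subsubsection*{Transfer learning}
Let $X_j=0$, so that $\pi=\normal(0,I)$, and consider logistic regression with a $\normal(0,I/N)$ regressor and any law of the label. Then $U_Z$ is uniform on the unit sphere. The norm $\|\ell_Z\|$ is bounded by a polynomial in the length of the regressor, which is independent of $U_Z$. For $|\al|=O(\sqrt N)$, the feature $U_Z'\al$ is subgaussian with a bounded parameter. So \ref{A1} and \ref{A4} hold for a large constant $\kappa$, after the cost is rescaled by a constant. The same data then serve for any convex constraint or penalty on such a ball, with the stated guarantee for each. This includes linear constraints of the kind studied for LMS in \cite{KY20}.

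\section{Discussion}

For averages of low rank losses, the sample complexity of passive optimization is polynomial in the dimension at each fixed accuracy, and its logarithm has the order given by \eqref{eq:main}. The exponential cost of the classical and multi-kernel algorithms on this class comes from their nonnegative weights. It becomes unavoidable only when the rank is near $\sqrt N$.

Some limitations should be noted. We determine the exponent up to a constant factor, and the constants in the proofs are large, so we make no claim about numerical performance. For growing rank there is a logarithmic gap between Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(b). Theorem~\ref{thm:lower} uses additive Gaussian noise, and an agent that reports exact gradients of individual losses may reveal more. It would be interesting to know whether \eqref{eq:main} extends to general log-concave sampling densities with dependent coordinates.

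\end{document}
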